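# Exact Matroid Intersection with Õ(n√r) Independence Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a zero-error randomized algorithm that finds a maximum-cardinality common independent set of two matroids with $\tilde O(n\sqrt r)$ independence-oracle queries in expectation. Here $n$ is the size of the ground set and $r$ is the optimum. The best published bound was $\tilde O(nr^{3/4})$, and $\tilde O(n\sqrt r)$ was known with the stronger rank oracle. The algorithm has two parts. An auction whose prices move in both directions comes within $\tilde O(\sqrt r)$ of the optimum. A decomposition of the exchange graph then finds each remaining augmenting path with $\tilde O(n)$ queries. The result concerns the unweighted problem and counts oracle queries, not running time.

## 1 Prices, paths, and the main statement

Let $M_1,M_2$ be matroids on an $n$-element set $E$, and let $r$ be the maximum size of a common independent set. The notation $\tilde O$ hides powers of $\log n$. An exact algorithm can stop an approximation algorithm $k$ elements short of $r$ and then augment $k$ times. Its cost is

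$$
(\text{cost of reaching size } r-k)\;+\;k\cdot(\text{cost of one augmenting path}).
$$

With a rank oracle, the two costs are $\tilde O(nr/k)$ and $\tilde O(n)$. Taking $k=\sqrt r$ gives the $\tilde O(n\sqrt r)$ bound of Chakrabarty, Lee, Sidford, Singla and Wong [4].

With an independence oracle, both published costs are larger. The auctions of Blikstad and Tu [5], Huang and Kobayashi [1], and Terao [2] are nearly linear in $n$. However, the phase bound $O(\varepsilon^{-1}\log(2n)+\varepsilon^{-2})$ proved in [3] keeps a quadratic term, which costs $\tilde O(nr)$ queries at $\varepsilon=r^{-1/2}$. A single augmenting path costs $\tilde O(n\sqrt r)$ queries by the method of Blikstad, van den Brand, Mukhopadhyay and Nanongkai [6]. The best published exact bound is Blikstad's $\tilde O(nr^{3/4})$ [7]. We bring both costs down to their rank-oracle values.

**Theorem 1.** *There is a randomized algorithm that always returns a maximum-cardinality common independent set and, for $r\ge1$, makes $\tilde O(n\sqrt r)$ independence queries in expectation.*

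The theorem follows from two statements.

**Proposition 2.** *Let $H$ be a power of two with $1\le H\le n^2$. With $\tilde O(n+rH)$ independence queries, one can find a common independent set whose size is at least $r-O(n\log^3 n/H)$ with probability at least $1-1/n$.*

**Proposition 3.** *Given a common independent set $I$, one can either find a common independent set of size $|I|+1$ or correctly report that $I$ is maximum, with $O(n\log^6 n)$ independence queries in expectation.*

In [3], each phase contracts a gap up to an additive charge. Our analysis has the same form, but the auction is different. Every price moves at all times, upward or downward. If $\gamma$ is the suboptimality of the prices, one phase gives

$$
\mathbb E\,\gamma'\le \tfrac{40}{41}\,\gamma+O(n\log n). \tag{1}
$$

The times at which a price may turn are drawn in advance. This lets us maintain optimal bases cheaply with independence queries.

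For Proposition 3, the starting observation is that a single scan solves reachability when a topological order is known. We build such an order by repeatedly halving a set of exceptional vertices.

Several ingredients have earlier sources. The price process is a variant of the zig-zag sampler [8], with an added momentum variable. Averaging along a Hamiltonian trajectory is used for smooth convex optimization in [9]. The simulation uses greedy layers as in Nagamochi and Ibaraki [10], and Eppstein's offline contraction and deletion [11]. Section 5 combines cost scaling [12] with isolation through successive faces [13, 14]. Section 6 adapts the directed low-diameter decompositions of [15, 16]. Reductions from general digraphs to acyclic ones are developed for explicit graphs in [17].

## 2 The oracle and the properties we use

We count only oracle queries, and we allow real arithmetic and random real numbers. We assume that $r\ge1$ and that $n$ exceeds a fixed constant. *With high probability* means with probability at least $1-n^{-10}$.

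A maximal common independent set has size at least $r/2$ and takes $O(n)$ queries to find. We can therefore compute $R\le n$ with $r\le R\le 2r$ and truncate both matroids to rank at most $R$. This leaves the common independent sets unchanged.

### 2.1 Greedy bases

An *extension query* asks whether $X+e$ is independent, where $X$ is known to be independent. Given weights on a matroid $N$, scan its elements by decreasing weight, breaking ties by a fixed order. The *greedy basis* $B(N)$ consists of the elements not spanned by their predecessors. It takes one extension query per element. The following properties are immediate from this description.

(i) Suppose that all weights change continuously at speed at most 1. An element whose weight rises at speed 1 cannot leave $B(N)$, because it gains no predecessor. An element whose weight falls at speed 1 cannot enter $B(N)$.

(ii) For every $X$, we have $B(N/X)\subseteq B(N)\setminus X\subseteq B(N\setminus X)$. The first and last sets differ in at most $|X|$ elements.

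(iii) If we contract some elements of $B(N)$ and delete some elements outside it, the rest of $B(N)$ is the greedy basis of the minor.

### 2.2 Two standard facts about intersection

Let $P(N)$ be the convex hull of the bases of $N$, and let $\mathrm{OPT}(N_1,N_2)$ be the maximum size of a common independent set. By Edmonds' theorem [18], a vector lying in both independence polytopes has coordinate sum at most $\mathrm{OPT}(N_1,N_2)$. Applying this to the coordinatewise minimum of $y_1$ and $y_2$ gives

$$
\min_{y_i\in P(N_i)}\|y_1-y_2\|_1=\operatorname{rk}N_1+\operatorname{rk}N_2-2\,\mathrm{OPT}(N_1,N_2). \tag{2}
$$

The minimum is attained by extending an optimal set to two bases.

The *exchange graph* of a common independent set $I$ has vertex set $E$. For $f\in I$ and $e\notin I$, it has an arc $f\to e$ if $I-f+e$ is independent in $M_1$, and an arc $e\to f$ if $I-f+e$ is independent in $M_2$. An element $e\notin I$ is a *source* if $I+e$ is independent in $M_1$, and a *sink* if $I+e$ is independent in $M_2$. We use the classical criterion [19].

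(iv) If no source reaches a sink, then $I$ is maximum. Suppose that a path has its only source first, its only sink last, and no arc from a vertex to a later nonconsecutive vertex. Then its symmetric difference with $I$ is a common independent set of size $|I|+1$.

## 3 A two-way auction and its contraction

Let $N_1,N_2$ be matroids on $E$ of rank at most $R$, and let $\rho_i(x)=\max_{y\in P(N_i)}x\cdot y$. Fix $a,b\in\mathbb R^E$ and a power of two $H$ with $1\le H\le n^2$. Put

$$
h(z)=\rho_1(a+z)+\rho_2(b-z),\qquad h^*=\min_{z\in[-H,H]^E}h(z).
$$

This section and the next prove the following lemma.

**Lemma 4.** *Let $\Gamma=Cn\log n$ for a sufficiently large absolute constant $C$. With $\tilde O(n+RH)$ extension queries, one can find $z\in[-H,H]^E$ such that $h(z)\le h^*+\Gamma$ with high probability.*

### 3.1 Prices, directions, and one phase

Replace the box by a penalty:

$$
\bar h(z)=h(z)+\sum_e(|z_e|-H)^+ .
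$$

The function $h$ is 1-Lipschitz in the $\ell_1$-norm. Hence clipping $z$ to the box gives a point of value at most $\bar h(z)$, and $\min\bar h=h^*$.

Let $B_1,B_2$ be the greedy bases for the weights $a+z$ and $b-z$. A subgradient of $\bar h$ is

$$
g_e(z)=\mathbf 1[e\in B_1]-\mathbf 1[e\in B_2]+\operatorname{sgn}(z_e)\,\mathbf 1[|z_e|>H].
$$

Each element has a price $z_e$, a direction $u_e\in\{-1,1\}$, and a momentum $v_e\in\mathbb R$. For scalars $v$ and $u$, define

$$
\kappa(v)=\tfrac12\tanh(v/2),\qquad
\nu(v,u)\propto\frac{1+u\kappa(v)}{\cosh(v/2)},\qquad
\lambda(v,u)=\frac{5/4-2\kappa(v)^2}{1+u\kappa(v)},
$$

where $\nu$ is normalized to be a probability density on $\mathbb R\times\{-1,1\}$. Since $0<\lambda\le5/2$, the rate

$$
q_e=(u_e\,g_e(z))^+\,\lambda(v_e,u_e)
$$

is at most 5. A phase starts from a point $x$ of the box and proceeds as follows.

1. Draw $z$ uniformly from $x+[-\frac12,\frac12]^E$. Draw each pair $(v_e,u_e)$ independently from $\nu$.
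2. During the time interval $[0,H]$, let $\dot z=u$ and $\dot v=-g(z)$. Each element has an independent Poisson clock of rate 5. When its clock rings, the element *turns*, reversing $u_e$, with probability $q_e/5$.
3. Draw $t\in[0,H]$ with density proportional to $21H-t$. Return $z(t)$ clipped to the box.

Throughout the phase, $\|z\|_\infty\le3H$. The functions $\nu$ and $\lambda$ are chosen to give the following property, which is verified in Appendix A.

(v) Let $\pi(z,v,u)=e^{-(\bar h(z)-h^*)}\prod_e\nu(v_e,u_e)$. If the density of the state is at most $K\pi$ at time 0, then it is at most $K\pi$ at every later time.

### 3.2 The gap after one phase

**Lemma 5.** *Let $\gamma=h(x)-h^*$, and let $\gamma'$ be the gap of the returned point. Then (1) holds. Moreover, let $o(t)$ be the number of prices outside $[-H,H]$ at time $t$. Then $\int_0^H o(t)\,dt$ and the number of turns both have expectation $O(RH+n\log n)$.*

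*Proof.* Put $\alpha(t)=\mathbb E[\bar h(z(t))-h^*]\ge0$ and $k(t)=\mathbb E\|v(t)\|_1$. Initially $\bar h(z)\le h(x)+n$, so (v) applies with $K=e^{\gamma+n}$. Under $\nu$, the mean of $e^{|v|/4}$ is a finite constant $C_0$. Hence

$$
\mathbb E\exp\!\big(\bar h(z(t))-h^*+\tfrac14\|v(t)\|_1\big)\le e^{\gamma+n}(6HC_0)^n .
$$

By Jensen's inequality,

$$
\alpha(t)+\tfrac14k(t)\le\mathcal E,\qquad\text{where }\mathcal E=\gamma+O(n\log n). \tag{3}
$$

Let $z^*$ minimize $h$ on the box. Turns change neither $z$ nor $v$. Convexity therefore gives, for almost every $t$,

$$
\frac{d}{dt}\langle z^*-z,v\rangle=-\langle u,v\rangle+\langle z-z^*,g(z)\rangle\ \ge\ \bar h(z)-h^*-\|v\|_1 .
$$

The expectation of $\langle z^*-z,v\rangle$ is zero at time 0, because $v(0)$ has mean zero and is independent of $z(0)$. At time $t$ it is at most $4Hk(t)$. Thus $\int_0^t\alpha\le\int_0^tk+4Hk(t)$. Integrate over $t\in[0,H]$ and use (3):

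$$
\int_0^H(H-t)\,\alpha(t)\,dt\le5H\int_0^Hk(t)\,dt\le20H\int_0^H(\mathcal E-\alpha(t))\,dt .
$$

Equivalently, $\int_0^H(21H-t)\alpha(t)\,dt\le20H^2\mathcal E$. Since $\int_0^H(21H-t)\,dt=\frac{41}{2}H^2$, we obtain $\mathbb E\gamma'\le\frac{40}{41}\mathcal E$, which is (1).

For the second claim, note that $h$ is $2R$-Lipschitz in the $\ell_\infty$-norm. So $\gamma\le4RH$ and $\mathcal E=O(RH+n\log n)$. We also have

$$
\frac d{dt}\langle z,v\rangle=\langle u,v\rangle-\langle z,g(z)\rangle\le\|v\|_1+6RH-H\,o(t).
$$

The expectation of $\langle z,v\rangle$ starts at zero and ends at a value of at least $-3Hk(H)$. By (3),

$$
\mathbb E\int_0^Ho(t)\,dt\le16\,\mathcal E+6RH .
$$

Finally, turns occur at total rate at most $\frac52(2R+o(t))$. ∎

## 4 One phase, simulated with extension queries

To run a phase, it suffices to know $B_1$ and $B_2$ at every time. We first discard the elements that are far from both bases. We then treat each unit time interval by an offline recursion.

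### 4.1 Long intervals

Say that $e$ *rises in $N_1$* if $u_e=1$, and *rises in $N_2$* if $u_e=-1$. Consider the dyadic subintervals $J$ of $[0,H]$ of length $\eta\ge1$. At the start of $J$, we choose a set $E_J$ of *awake* elements. It is a subset of the awake set $E'$ of the parent interval, where $E'=E$ for the root.

Call $e\in E'$ *interior* if its price would stay in $[-H,H]$ throughout $J$ if it never turned. For each $i$, take the interior elements that rise in $N_i$. Let $L_1$ be their greedy basis in $N_i$, let $L_2$ be the greedy basis of the remainder, and so on. Put $\ell=\lceil C_1\eta\log n\rceil$ for a large constant $C_1$. The set $E_J$ consists of:

- the noninterior elements of $E'$;
- the elements of $E'$ currently in $B_1\cup B_2$;
- the layers $L_1,\dots,L_\ell$ for each of the two matroids.

These layers take $O(|E'|\log n)$ queries. Scan in greedy order and put each element in the first layer that does not span it. The spans of the layers are nested, so binary search finds that layer.

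**Lemma 6.** *With high probability, for every $J$, the elements outside $E_J$ stay in the box, do not turn, and stay outside $B_1\cup B_2$ throughout $J$. Also, $\mathbb E\sum_J|E_J|=\tilde O(n+RH)$.*

*Proof.* Fix $J$ and $i$, and condition on the history before $J$. Let $D_j$ be the number of elements of $L_j$ that turn during $J$.

We claim that at any time in $J$, the basis $B_i$ contains at most $D_j$ elements of later layers that have not yet turned. Indeed, $L_j$ is the greedy basis of $L_j\cup L_{j+1}\cup\cdots$ in the initial order. Deleting the elements that have turned brings at most $D_j$ new elements into this basis. The remaining elements have kept their relative order. By (ii), those among them that lie in $B_i$ belong to the resulting basis.

An interior element rising in $N_i$ can make its first turn only while it lies in $B_i$, and it does so at rate at most 5. Put $S_j=\mathbb E\sum_{j'\ge j}D_{j'}$. The claim gives

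$$
S_{j+1}\le5\eta\,\mathbb E D_j=5\eta\,(S_j-S_{j+1}).
$$

Hence $S_\ell\le n\exp(-(\ell-1)/(6\eta))\le n^{-20}$.

Suppose that no element of layer $\ell$ or later turns. By the claim, no element of a layer after $\ell$ enters $B_i$. An interior element rising in $N_i$ that lies in no layer is a loop of $N_i$, so it too neither turns nor enters $B_i$. In the other matroid, these elements fall at speed 1, so by (i) they cannot enter the other basis. A union bound over both matroids and the fewer than $2H$ intervals proves the first statement.

For the second, fix a length $\eta$. The bases and layers contribute $O(R\ell)$ elements per interval, hence $O(RH\log n)$ in total. A noninterior element either turns during $J$, crosses $\pm H$ during $J$, or stays outside the box for all of $J$. There are at most two such crossings between consecutive turns. The noninterior elements therefore contribute

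$$
O\Big(n+\#\text{turns}+\int_0^Ho(t)\,dt\Big).
$$

Apply Lemma 5 and sum over the $O(\log n)$ lengths. ∎

On the event of Lemma 6, property (iii) allows us to restrict both matroids to $E_J$ during $J$.

### 4.2 Unit intervals

**Lemma 7.** *On $m$ elements, an interval containing $k$ clock rings can be simulated with $O((m+k)\log(m+k+2))$ extension queries.*

*Proof.* Draw all the rings of the interval in advance. We subdivide the interval recursively and process the pieces in time order. For each matroid, a piece carries a minor and a contracted set. At every time in the piece, the true greedy basis is the contracted set together with the greedy basis of the minor.

Consider a piece $[s,t]$ whose parent carries the minor $N$. Let $X$ be the set of elements that ring strictly between $s$ and $t$. All other elements move along known straight lines during the piece. For $\tau\in[s,t]$, let $B_\tau$, $P_\tau$ and $Q_\tau$ be the greedy bases of $N$, $N\setminus X$ and $N/X$ at time $\tau$.

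We compute $P_s,P_t,Q_s,Q_t$ with $O(|E(N)|)$ queries. By (i), the membership of each element in $P_\tau$, and in $Q_\tau$, is monotone in $\tau$. By (ii), $Q_\tau\subseteq B_\tau\setminus X\subseteq P_\tau$. So (iii) allows us to contract $Q_s\cap Q_t$ and delete everything outside $X\cup P_s\cup P_t$.

A surviving element outside $X$ lies in $P_s\setminus Q_s$, in $P_t\setminus Q_t$, or in $B_s\triangle B_t$. The new minor therefore has at most

$$
3|X|+|B_s\triangle B_t| \tag{4}
$$

elements.

If the piece has interior rings, split it at their median. After finishing the left half, resolve the median ring by one greedy computation in each minor. If it has no interior ring, split it at the median of the interior times at which two weights cross. There are at most $m^2$ such times, and they are known without queries. If there is no such time either, the bases are constant in the interior, and one greedy computation in each minor finds them.

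The recursion has depth $O(\log(m+k+2))$. At one depth, the sizes $|X|$ sum to at most $k$. By (i), an element changes membership in a basis at most once between consecutive turns. So the sizes $|B_s\triangle B_t|$ sum to at most $m+k$. By (4), each depth costs $O(m+k)$ queries. ∎

*Proof of Lemma 4.* Run the simulation and the true process with the same random choices. They agree on the event of Lemma 6. A unit interval with $m$ awake elements has $5m$ relevant rings in expectation. By Lemmas 6 and 7, the cost of a phase on this event is bounded by a random variable of mean $\tilde O(n+RH)$.

Start from $x=0$, where the gap is at most $4RH$, and run $O(\log n)$ consecutive phases. By (1), the expected final gap is $O(n\log n)$. Abandon the run if it exceeds ten times the bound on its expected cost. By Markov's inequality, with probability at least $1/2$ the run finishes with gap at most $\Gamma$. Make $O(\log n)$ independent runs. Return the best of their outputs and the point $0$, evaluating $h$ by the greedy algorithm. ∎

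## 5 From prices to a common independent set

Lemma 4 produces only prices. We use them to break both matroids into direct sums until the intersection problem can be solved greedily.

For a chain $\emptyset=W_0\subset\dots\subset W_m=E$, the *split* of a matroid $N$ along the chain is

$$
\bigoplus_{j}\,(N|W_j)/W_{j-1}.
$$

Its *blocks* are the sets $W_j\setminus W_{j-1}$. It has the same rank as $N$, and its independent sets are independent in $N$. Splitting a split of $M_i$ gives another split of $M_i$, whose blocks are the nonempty intersections of the old and new blocks. After one greedy computation, an extension query to a split of $M_i$ costs one query to $M_i$, since only the block of the new element needs testing.

Let $N_i$ be a split of $M_i$. The *block graph* is the bipartite multigraph whose vertices are the blocks of $N_1$ and the blocks of $N_2$. Each element is an edge joining its two blocks. Let $Z\subseteq\mathbb R^E$ be the space of vectors that sum to zero on every block. For any spanning forest, the alternating $\pm1$ vectors of its fundamental cycles form a basis of $Z$. In particular, $\dim Z=0$ exactly when the block graph is a forest.

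**Lemma 8.** *With $\tilde O(n+RH)$ queries, one can find splits $N_i'$ of $N_i$ such that, with probability at least $1-n^{-9}$,*

$$
\mathrm{OPT}(N_1',N_2')\ge\mathrm{OPT}(N_1,N_2)-O(\Gamma\log n/H)
\quad\text{and}\quad
\dim Z'\le\tfrac12\dim Z .
$$

*Proof.* Put $\delta=(12n)^{-40}$. Draw $w$ uniformly from $[0,1]^E$, and start with $a=w$ and $b=0$. For $\tau=1,\frac12,\frac14,\dots$, apply Lemma 4 to $(a/\tau,b/\tau)$ and replace $(a,b)$ by $(a+\tau z,\,b-\tau z)$. Stop after the first step with $\Gamma\tau\le\delta/H$. There are $O(\log n)$ steps, and $a+b=w$ throughout.

Sort the elements by decreasing $a$, and cut wherever consecutive values differ by more than $\delta$. Let $N_1'$ be the split of $N_1$ along the resulting chain. Define $N_2'$ from $b$ in the same way.

*The loss from scaling.* Assume that all calls to Lemma 4 succeed. For $y=(y_1,y_2)\in P(N_1)\times P(N_2)$, define its slack and discrepancy by

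$$
s(y)=\rho_1(a)-a\cdot y_1+\rho_2(b)-b\cdot y_2,\qquad d(y)=\|y_1-y_2\|_1 .
$$

A pair attaining (2) initially has slack at most $n\le2\Gamma$. Suppose that $s(y)\le2\Gamma\tau$ before the step at scale $\tau$. The minimax theorem gives

$$
\min_{\|z\|_\infty\le H\tau}\big(\rho_1(a+z)+\rho_2(b-z)\big)
=\max_{y'}\big(a\cdot y_1'+b\cdot y_2'-H\tau\,d(y')\big). \tag{5}
$$

A maximizer $y'$ minimizes $s+H\tau d$. Comparing it with $y$ gives $d(y')\le d(y)+2\Gamma/H$.

For the updated prices, $a\cdot y_1'+b\cdot y_2'$ is at least the value (5), while $\rho_1(a)+\rho_2(b)$ exceeds that value by at most $\Gamma\tau$. So the new slack of $y'$ is at most $\Gamma\tau$, as the next step requires. At the end there is a pair with slack at most $\delta/H$ whose discrepancy exceeds (2) by $O(\Gamma\log n/H)$.

*The loss from splitting.* Let $(W_j)$ be the chain obtained from $a$, and put $\operatorname{def}(y_1)=\sum_j(\operatorname{rk}W_j-y_1(W_j))$, with ranks taken in $N_1$. Consecutive blocks are separated by gaps larger than $\delta$, so

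$$
\rho_1(a)-a\cdot y_1=\int_{\mathbb R}\big(\operatorname{rk}\{a>t\}-y_1(\{a>t\})\big)\,dt\ \ge\ \delta\operatorname{def}(y_1).
$$

The rank in $N_1'$ of a basis $B$ of $N_1$ is at least

$$
\sum_j\big(|B\cap W_j|-\operatorname{rk}W_{j-1}\big)=|B|-\operatorname{def}(B).
$$

Thus $B$ is within $\ell_1$-distance $2\operatorname{def}(B)$ of a basis of $N_1'$. Since $\operatorname{def}$ is affine, $y_1$ is within distance $2\operatorname{def}(y_1)$ of $P(N_1')$. The same holds for $y_2$. Moving the pair into the new polytopes adds at most $2/H$ to its discrepancy. Now (2) gives the first claim.

*The drop in dimension.* Let $c=\dim Z$. Since $Z'\subseteq Z$, we may assume $c\ge1$. On each block of $N_1'$, the vector $a$ varies by at most $n\delta$, and likewise $b$ on each block of $N_2'$. Hence

$$
|w\cdot x|\le2n^2\delta\qquad\text{for all }x\in Z'\cap\{0,\pm1\}^E. \tag{6}
$$

Fix a possible space $Z'$ of dimension $c'$, and take a basis of fundamental cycles. Each cycle has an edge that lies in no other. Conditioning on the weights of the forest edges shows that (6) has probability at most $(4n^2\delta)^{c'}$.

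It remains to count the possible spaces $Z'$. In the old block graph, repeatedly delete vertices of degree at most one. Every vector of $Z$ vanishes on the deleted edges. In what remains, $\sum_v(\deg v-2)\le2c$, so the vertices of degree at least three have total degree at most $6c$. The edges form at most $3c$ paths with inner vertices of degree two, and at most $c$ cycle components. Call these paths and cycles *threads*.

Refining a block of degree two either adds no constraint on $Z$ or forces its thread to zero. So $Z'$ is determined by a set of threads and a partition of at most $6c$ edge ends. There are at most $2^{4c}(6c)^{6c}\le(12n)^{6c}$ choices. The probability that some choice with $c'>c/2$ satisfies (6) is at most

$$
(12n)^{6c}(4n^2\delta)^{c/2}\le(12n)^{-13}. \qquad ∎
$$

*Proof of Proposition 2.* Start from $N_i=M_i$ and apply Lemma 8 a total of $\lfloor\log_2n\rfloor+1$ times. With probability at least $1-1/n$, the block graph becomes a forest and the optimum drops by $O(n\log^3n/H)$. If the graph is not a forest, return the empty set.

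Otherwise, root each tree and process the blocks from the leaves upward. At a block $Q$, let $A_Q$ be the set of edges *offered* by its children. Choose a maximal subset $J_Q\subseteq A_Q$ that is independent in the matroid of $Q$. Offer the parent edge $e$ exactly when $J_Q+e$ is independent. This takes $O(n)$ queries, and $\bigcup_QJ_Q$ is a common independent set.

We show by induction that the chosen edges below $Q$ are optimal for that subtree, and that an unoffered parent edge is incompatible with every optimal choice there. In any solution, a child's subtree and its parent edge contribute at most the child's optimum, plus one if that edge is both used and offered. The used offered edges form an independent subset of $A_Q$, so there are at most $|J_Q|$ of them. If there are exactly $|J_Q|$, they span $A_Q$, and hence they span an unoffered parent edge of $Q$. This proves both statements. ∎

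## 6 One augmenting path, found by sweeps

Fix $I$ and its exchange graph. Let $e\notin I$ and $\emptyset\ne X\subseteq I$. Then $e$ has an in-neighbor in $X$ exactly when $(I\setminus X)+e$ is independent in $M_1$. The same test in $M_2$ detects out-neighbors. Binary search finds such a neighbor with $O(\log n)$ queries [4, 20]. We *record* every arc found. The difficulty is that elements of $I$ have no comparable test.

### 6.1 Layouts, sweeps, and balls

A *layout* consists of an exceptional set $F\subseteq E$ and an ordered partition of $E\setminus F$ into *clusters*, such that:

- any two vertices of a cluster are joined in both directions by recorded paths, which may leave the cluster;
- no arc of the exchange graph goes from a cluster to an earlier cluster.

The choice $F=E$ is a layout. Our aim is to reach $F=\emptyset$.

Let $U$ be a union of clusters and exceptional vertices. Let $G_U$ be the exchange graph induced on $U$, with each cluster made into a complete digraph. The *boundary* of $S\subseteq U$ is its set of out-neighbors in $U\setminus S$.

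A *sweep* closes a set $S\subseteq U$ under the arcs of $G_U$ that enter nonexceptional vertices. Whenever an element $e\notin I$ is placed in $S$, including initially, find and mark all its unmarked out-neighbors in $I\cap U$. Go through the clusters of $U$ in order, and add a cluster to $S$ if it meets $S$, contains a marked vertex, or contains an element outside $I$ with an in-neighbor in $S$.

No arc leads to an earlier cluster, so one pass suffices. The same tests, applied afterward to $F\cap U$, give the boundary of $S$, which lies in $F$. Each vertex is marked at most once, so a sweep costs $O(|U|\log n)$ queries. We record a witnessing arc for each successful test. Sweeps in the reversed graph are symmetric.

For $x\in F\cap U$, let $\mathrm{Out}(x,t)$ be the set of vertices reachable from $x$ in $G_U$ by a path with at most $t$ exceptional vertices after $x$. Define $\mathrm{In}(x,t)$ and its boundary in the reversed graph. For exceptional $x$ and $y$,

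$$
y\in\mathrm{Out}(x,t)\iff x\in\mathrm{In}(y,t). \tag{7}
$$

Any union $\bigcup_x\mathrm{Out}(x,t_x)$ with all $t_x\le t$ takes $t+1$ sweeps. For $j=t,\dots,0$, add the current boundary and the centers with $t_x=j$, and then sweep. Every vertex of a single ball computed this way is joined to its center, in the appropriate direction, by a recorded path.

### 6.2 Halving the exceptional set

**Lemma 9.** *Given a layout with exceptional set $F$, one can compute a layout with at most $|F|/2$ exceptional vertices, using $O(n\log^5n)$ queries in expectation.*

*Proof.* Put $d=\lceil\log_{10/9}n\rceil+1$, $\theta=1/(8d)$, and $t_0=\lceil20\,\theta^{-1}\log n\rceil$. We describe a recursive procedure, first called on $U=E$. It moves some vertices to a new exceptional set $F'$ and returns the rest as an ordered list of new clusters. All balls refer to the old layout.

Let $\mu=|F\cap U|$, and call $|S\cap F|$ the *mass* of $S\subseteq U$. If $\mu=0$, return the old clusters of $U$ in their old order.

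Otherwise, sample $O(\log n)$ vertices independently and uniformly from $F\cap U$. Compute their in-balls and out-balls of radius $t_0$. By (7) and Hoeffding's inequality, with high probability this estimates the mass of every ball of radius $t_0$ within $0.05\mu$. Call such a ball *heavy* if its estimate is at least $0.6\mu$, and *light* otherwise. When the estimates are accurate, heavy balls have mass at least $0.55\mu$, and light balls have mass at most $0.65\mu$.

*Case 1: some $x$ has a heavy out-ball and a heavy in-ball.* The boundaries of $\mathrm{Out}(x,t)$ for different $t$ are disjoint. So some ball $S=\mathrm{Out}(x,t)$ with $t_0\le t<2t_0$ has at most $\theta\mu$ boundary vertices. Choose an in-ball $T$ of $x$ in the same way. Let $Y$ be the union of the two boundaries, and move $Y$ to $F'$. Order the rest as

$$
U\setminus(S\cup Y),\qquad S\cap T,\qquad S\setminus(T\cup Y).
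$$

No arc goes from one of these parts to an earlier one. The middle part becomes a new cluster, because its vertices have recorded paths to and from $x$. Recurse on the other two parts, each of which has mass at most $0.45\mu$.

*Case 2: every vertex of $F\cap U$ has a light ball.* By symmetry, assume that at least $\mu/2$ vertices have light out-balls. List these centers in any order. Give them independent radii $t_x$ with $\Pr[t_x=j]=\theta(1-\theta)^j$ for $j\ge0$. With high probability, all radii are at most $t_0$.

By binary search, find the shortest prefix of the list for which $S=\bigcup_x\mathrm{Out}(x,t_x)$ has mass at least $0.1\mu$. The mass of $S$ is then at most $0.75\mu$. Move the boundary $Y$ of $S$ to $F'$. Order the rest as

$$
U\setminus(S\cup Y),\qquad S,
$$

and recurse on both parts. No arc goes from the second part to the first.

To bound $Y$, fix $y\in F\cap U$ and consider the first center $x$ with $y\in\mathrm{Out}(x,t_x+1)$. If $y\in Y$, this center is in the chosen prefix and $y\notin\mathrm{Out}(x,t_x)$. The radii are memoryless, so given the identity of this center, the last event has probability at most $\theta$. Thus $\mathbb E|Y|\le\theta\mu$.

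*The total cost.* In both cases the parts are unions of old clusters and exceptional vertices, so the recursion is well defined. Any completed execution returns a valid layout, whatever the random choices.

Abandon an execution if a radius $t_x$ exceeds $t_0$, if a call of positive mass occurs below the first $d$ levels, or if $|F'|>|F|/2$. With accurate estimates, every recursive call has mass at most $0.9\mu$. The first two events therefore have probability $o(1)$. The calls at one level have disjoint vertex sets, so

$$
\mathbb E|F'|\le2\theta d\,|F|=|F|/4 .
$$

By Markov's inequality, an execution succeeds with probability at least $1/3$. We repeat until one does.

A call computes $O(\log n)$ balls or unions of balls, each with $O(\log^2n)$ sweeps. It costs $O(|U|\log^4n)$ queries. Summing over the $d$ levels proves the lemma. ∎

*Proof of Proposition 3.* Start from $F=E$ and apply Lemma 9 until $F=\emptyset$. This takes $O(\log n)$ applications. Find the sources and sinks with $O(n)$ queries. One sweep from the sources now finds every reachable vertex. If it finds no sink, then $I$ is maximum by (iv).

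Otherwise, the recorded arcs contain a simple path from a source to a sink. Keep the part from its last source to the first sink at or after that source. For each vertex of this path, find its last out-neighbor on the path. For an element outside $I$, this is a binary search. For the elements of $I$, scan the path's elements outside $I$ from last to first, and assign each to all its in-neighbors on the path that are still unassigned. The total cost is $O(n\log n)$.

Following these pointers from the source gives a path with no forward shortcut. By (iv), it is an augmenting path. ∎

## 7 Balancing the two parts

*Proof of Theorem 1.* Let $H$ be the power of two with $n/\sqrt R\le H<2n/\sqrt R$. Proposition 2 uses $\tilde O(n+rH)=\tilde O(n\sqrt r)$ queries. With probability at least $1-1/n$, its output is $O(\sqrt r\log^3n)$ elements short of the optimum. In every case it is a common independent set, and it is at most $r\le n$ elements short. The expected shortfall is therefore $O(\sqrt r\log^3n)$.

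Apply Proposition 3 until it reports that the current set is maximum. Each application takes $O(n\log^6n)$ queries in expectation, whatever the current set is. The expected total is $\tilde O(n\sqrt r)$, and the final report is always correct. ∎

We do not obtain this bound deterministically or for the exact weighted problem, and we do not prove a matching lower bound.

## A The density bound

We verify property (v).

**Two identities.** Since $\kappa'=\frac14-\kappa^2$,

$$
u+\partial_v\log\nu(v,u)=u-\kappa+\frac{u\kappa'}{1+u\kappa}=u\,\lambda(v,u).
$$

Also, the product $\nu(v,u)\lambda(v,u)$ does not depend on $u$.

**Motion between turns.** Write $\omega=(z,v,u)$, and let $\omega^e$ be $\omega$ with $u_e$ reversed. In the absence of turns, the state moves by

$$
\phi_s(\omega)=\Big(z+su,\ v-\int_0^sg(z+s'u)\,ds',\ u\Big).
$$

This map translates $z$ and shifts $v$ by a function of $(z,u)$, so it preserves volume. Put $q=\sum_eq_e$, and for a function $m$ of the state put

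$$
(\mathcal Tm)(\omega)=\sum_e m(\omega^e)\,q_e(\omega^e).
$$

The second identity gives $\mathcal T\pi=\pi\sum_e(-u_eg_e)^+\lambda(v_e,u_e)$. The function $s\mapsto\pi(\phi_s\omega)$ is locally Lipschitz. By the first identity, for almost every $s$,

$$
\frac d{ds}\pi(\phi_s\omega)=-\Big(\pi\sum_eu_eg_e\lambda(v_e,u_e)\Big)(\phi_s\omega)=(\mathcal T\pi-q\pi)(\phi_s\omega). \tag{8}
$$

**Induction on the number of turns.** Let $\sigma_s(\omega)=\exp\big(-\int_0^sq(\phi_{-s'}\omega)\,ds'\big)$, and let $m_0$ be the initial density. Let $m_t^j$ be the density at time $t$ on the event that at most $j$ turns have occurred, with $m_t^{-1}=0$. Conditioning on the last turn gives

$$
m^j_t(\omega)=\sigma_t(\omega)\,m_0(\phi_{-t}\omega)+\int_0^t\sigma_s(\omega)\,(\mathcal Tm^{j-1}_{t-s})(\phi_{-s}\omega)\,ds .
$$

By (8), the derivative of $\sigma_s(\omega)\pi(\phi_{-s}\omega)$ in $s$ is $-\sigma_s(\omega)(\mathcal T\pi)(\phi_{-s}\omega)$. Integrating,

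$$
\pi(\omega)=\sigma_t(\omega)\,\pi(\phi_{-t}\omega)+\int_0^t\sigma_s(\omega)\,(\mathcal T\pi)(\phi_{-s}\omega)\,ds .
$$

If $m_0\le K\pi$, comparing the two formulas gives $m_t^j\le K\pi$ by induction on $j$. The rates are bounded, so almost surely only finitely many turns occur. Letting $j\to\infty$ proves (v). ∎
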